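# On the Limits of Bi-criteria Load Shedding in Complex Event Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complex event processing system that is short of memory must discard some event types, and with them every query that needs those types. He, Barman and Naughton showed how to lose at most $\alpha$ times the optimal amount of utility, using $\beta$ times the memory budget, whenever $(\alpha-1)(\beta-1)\ge1$. We ask how far this can be improved when each query has at most $d$ event types. We prove lower bounds under the Small Set Expansion Hypothesis and match them with randomized algorithms that run in polynomial time for fixed $\alpha,\beta,d$. As $d\to\infty$, the boundary between easy and hard is
$$(\alpha-1)(\beta-1)=\frac{\ln(d/\alpha)}{\ln(d\beta)}\pm o(1),$$
uniformly in $\alpha$ and $\beta$. For every fixed $d\ge2$ we also determine the asymptotics of both ends of the boundary, including the constants.

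## 1 Introduction

A complex event processing (CEP) system watches a stream for patterns, such as a login followed by a password change and a large transfer. During a burst it may be unable to store all events. It must then choose which event types to keep. A query produces results only if all of its types are kept.

He, Barman and Naughton [8] formalized this as *integral memory-bound load shedding* (IMLS). Their guarantee for general instances [8, Theorem 3] trades memory for utility. For any $\tau\in(0,1)$, rounding a linear program exceeds the optimal loss by a factor of at most $\alpha=1/\tau$ and the budget by a factor of at most $\beta=1/(1-\tau)$. These pairs form the hyperbola $(\alpha-1)(\beta-1)=1$.

The same paper observes that the maximum query length $d$ is small in practice, yet the hyperbola does not depend on $d$. We determine how much can be gained from a bound on $d$ in the four regimes of Table 1.

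| Regime | Guarantee of [8] | Threshold |
|---|---|---|
| $d\to\infty$, any $\alpha,\beta>1$ | $\kappa=1$ | $\kappa=\frac{\ln(d/\alpha)}{\ln(d\beta)}\pm o(1)$ (Theorem 3) |
| $d\to\infty$, one $\kappa$ valid for all $\alpha,\beta$ | $\kappa=1$ | $\kappa=1-(4\pm o(1))\frac{\ln\ln d}{\ln d}$ (Theorem 4) |
| $d$ fixed, $\beta=1+\epsilon$, $\epsilon\to0$ | $\alpha=1+1/\epsilon$ | $\alpha=d-(2d\pm o(1))\frac{\ln\ln(1/\epsilon)}{\ln(1/\epsilon)}$ (Theorem 5) |
| $d$ fixed, $\alpha=1+\epsilon$, $\epsilon\to0$ | $\beta=1+1/\epsilon$ | $\beta=\frac{(1\pm o(1))\,\epsilon^{1/d-1}}{e(d-1)^{1/d}\ln(1/\epsilon)}$ (Theorem 6) |

*Table 1: Summary of results, with $\kappa=(\alpha-1)(\beta-1)$. The lower bounds assume the Small Set Expansion Hypothesis. The algorithms are randomized, and polynomial for fixed $\alpha,\beta,d$.*

For example, fix $a\in(0,1)$ and let $d$ grow. With memory factor $1+d^{-a}$, the loss factor of about $d^a$ in [8] can be reduced to $(1-a+o(1))d^a$. Under the hypothesis, it can be reduced no further.

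Sections 2 and 3 give background and definitions, and Section 4 discusses related work. Section 5 contains the main results. Section 6 adds a CPU budget, and Section 7 concludes.

## 2 Background: Gaussian tails and small set expansion

### 2.1 Gaussian tails

Let $\Phi$ be the standard normal distribution function, and let $t(q)=\Phi^{-1}(1-q)$. We use the following standard facts.

- We have $t(q)\le\sqrt{2\ln(1/q)}$. The difference tends to $0$ as $q\to0$, so it is bounded on $(0,1-c]$ for each $c>0$.
- The function $\Phi(-u)e^{u^2/2}$ decreases for $u\ge0$.
- (Slepian's inequality.) For jointly Gaussian standard variables $Z_j$, lowering correlations does not increase $\Pr[Z_j\le z_j\text{ for all }j]$.
- (Gebelein's inequality.) If two jointly Gaussian variables have correlation $\rho$, then any function of the first and any function of the second have correlation at most $|\rho|$ in absolute value.

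For independent standard Gaussians $Z,W_1,\dots,W_d$ and $\theta\in(0,1)$, put $G_j=\sqrt\theta Z+\sqrt{1-\theta}\,W_j$. Define
$$\Gamma_\theta(a,m)=\Pr[\Phi(Z)\le a,\ \Phi(G_1)\le m],\qquad \Lambda_{d,\theta}(m)=\Pr[\Phi(G_j)\le m\text{ for all }j\le d].$$

### 2.2 The hardness assumption

In a regular weighted graph on a vertex set $V$, let $e(S,T)$ be the probability that a random directed edge goes from $S$ to $T$.

**Small Set Expansion Hypothesis (SSEH) [12].** For every $\eta>0$ there is $\delta\in(0,\eta]$ for which it is NP-hard to distinguish the following cases.

- YES: some $S$ with $|S|=\delta|V|$ has $e(S,V\setminus S)\le\eta\delta$.
- NO: every $S$ with $|S|=\delta|V|$ has $e(S,S)\le\eta\delta$.

The condition $\delta\le\eta$ is no extra restriction. A random $S$ shows that large NO instances cannot exist without it.

## 3 Bi-criteria load shedding

An instance has event types $j\in\Sigma$ with memory costs $a_j\ge0$, queries $Q_i\subseteq\Sigma$ with utilities $u_i\ge0$, and a budget $M$. All numbers are rational. In the notation of [8], $a_j=\lambda_jm_j$ and $u_i=n_iw_i$.

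A *plan* is a set $K\subseteq\Sigma$ of kept types. Its memory is $\sum_{j\in K}a_j$, and its loss is $\sum_{Q_i\not\subseteq K}u_i$. Let $OPT$ be the least loss of a plan with memory at most $M$. Throughout, $d\ge2$, $\alpha,\beta>1$ and $\kappa=(\alpha-1)(\beta-1)$.

**Definition 1.** The pair $(\alpha,\beta)$ is **$d$-achievable** if a randomized polynomial-time algorithm finds, with probability at least $2/3$, a plan with loss at most $\alpha\cdot OPT$ and memory at most $\beta M$ whenever all $|Q_i|\le d$. The polynomial may depend on $\alpha,\beta,d$.

**Definition 2.** The pair is **$d$-hard** if, given such an instance and a number $L$, it is NP-hard to distinguish $OPT\le L$ from the case where every plan with memory at most $\beta M$ loses more than $\alpha L$.

No pair has both properties unless $NP\subseteq BPP$. Increasing $\alpha$ or $\beta$ preserves achievability, and decreasing them preserves hardness.

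## 4 Related work

The hyperbola of [8] is typical of threshold rounding, and appears earlier for unbalanced cuts [7]. When query length is unrestricted, its optimality at $(2,2)$ under SSEH follows from Manurangsi's biclique theorem [10, Lemma 9]. Our contribution is the dependence on $d$, which that theorem does not quantify.

The closest work on bounded length is by Ghoshal and Lee [5]. For a hypergraph of arity $d$ and a budget of a $\mu$ fraction of its vertices, they show under SSEH that the best ratio for maximizing the number of contained edges is $\Theta_d(\mu^{d-1}\log(1/\mu))$. Their bounds differ by a factor $O(d^3)$. The order of magnitude of the lower bound in Theorem 6 can be deduced from their theorem by subsampling. We obtain the exact constant and a matching bi-criteria algorithm. At the other end, Gandhi and Kortsarz [4] proved SSEH-hardness of loss factors below $2$ for $d=2$ and a strict budget.

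Terms of the form $\ln\ln/\ln$ are familiar from vertex cover in bounded-degree graphs, through Halperin's algorithm [6] and the lower bound of Austrin, Khot and Safra [1]. Our analysis of long queries is modeled on that work.

Our reduction uses the framework of Raghavendra, Steurer and Tulsiani [13], a symmetry argument from [12], and Mossel's Gaussian bound [11]. Sampling $d$ neighbors to obtain a Gaussian maximum follows Louis, Raghavendra and Vempala [9]. In our reduction the intended plan simply keeps the samples that meet the hidden set. This loses nothing asymptotically when the plan is very unbalanced, which is why the constants match. The algorithm is the conditioning and bias-preserving rounding of Raghavendra and Tan [14], with inflated biases and the variance potential of [2]. The semidefinite hierarchy it uses is surveyed in [3].

## 5 Memory-bound load shedding

We first reduce both hardness and approximation to inequalities about Gaussians, and then compare the inequalities.

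### 5.1 A general complexity analysis

**Theorem 1.** *Assume SSEH. Let $0<y<s<1/\beta$ and $\min\{\frac ys,\frac{1-s}{1-y}\}\le\theta<1$. If*
$$\Lambda_{d,\theta}(\beta s)<1-\alpha(1-y),$$
*then $(\alpha,\beta)$ is $d$-hard.*

Here a hidden plan keeps an $s$ fraction of the load and earns a $y$ fraction of the utility. The following lemma, proved in Appendix A, does the hiding.

**Lemma 1.** *Assume SSEH. Fix $0<y<s<1$, $\min\{\frac ys,\frac{1-s}{1-y}\}\le\theta<1$ and $\zeta>0$. Given the joint distribution of a pair $(Y,X)$ as a finite table, it is NP-hard to distinguish the following cases.*

- *YES: there are sets $\mathcal A,\mathcal B$ with $|\Pr[Y\in\mathcal A]-y|\le\zeta$, $|\Pr[X\in\mathcal B]-s|\le\zeta$ and $\Pr[Y\in\mathcal A,X\notin\mathcal B]\le\zeta$.*
- *NO: all $[0,1]$-valued $f,g$ satisfy $\mathbb E f(Y)g(X)\le\Gamma_\theta(\mathbb Ef,\mathbb Eg)+\zeta$.*

*Proof of Theorem 1.* Create an event type for each value of $X$, with memory cost equal to its probability. Draw $Y$, and then draw $X_1,\dots,X_d$ independently from the law of $X$ given $Y$. Each outcome gives a query $\{X_1,\dots,X_d\}$ whose utility is the probability of the outcome. Set $M=s+\zeta$ and $L=1-y+(d+1)\zeta$.

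In the YES case, the plan $\mathcal B$ has memory at most $M$ and loss at most $L$.

In the NO case, take a plan with indicator $g$ and memory $m=\mathbb Eg\le\beta M$. It earns $\mathbb Eh^d$, where $h=\mathbb E[g(X)\mid Y]$. Let $h^*=\Pr[\Phi(G_1)\le m\mid Z]$. For $u\in[0,1]$, put $f=\mathbf 1[h>u]$ and $a=\mathbb Ef$. Then
$$\mathbb E(h-u)^+\le\Gamma_\theta(a,m)-ua+\zeta=\mathbb E\big[\mathbf 1[\Phi(Z)\le a](h^*-u)\big]+\zeta\le\mathbb E(h^*-u)^++\zeta.$$
Integrating against $d(d-1)u^{d-2}\,du$ gives
$$\mathbb Eh^d\le\mathbb E(h^*)^d+d\zeta=\Lambda_{d,\theta}(m)+d\zeta.$$
So the loss is at least $1-\Lambda_{d,\theta}(\beta M)-d\zeta$. By continuity this exceeds $\alpha L$ when $\zeta$ is small. ∎

The proof allows $g$ to take any values in $[0,1]$. Hence all our lower bounds also hold against the fractional plans of [8], in which each position of a query survives independently at the sampling rate of its type.

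### 5.2 A general bi-criteria approximation

**Definition 3.** Consider jointly distributed bits $Y,X_1,\dots,X_k$, where $1\le k\le d$ and $Y\le X_j$ always. Write $y=\mathbb EY$ and $x_j=\mathbb EX_j$. The distribution is **critical** if $1-1/\alpha<y\le x_j<1/\beta$ for all $j$. Its **Gaussian copy** is the vector $(Z,Z_1,\dots,Z_k)$ of jointly Gaussian standard variables with the same correlation matrix.

One should read $Y$ as "the query is answered" and $X_j$ as "type $j$ is kept."

**Theorem 2.** *Suppose that every critical distribution satisfies*
$$\Pr[\Phi(Z_j)\le\beta x_j\text{ for all }j]\ge1-\alpha(1-y).\tag{1}$$
*Then $(\alpha',\beta')$ is $d$-achievable for all $\alpha'>\alpha$ and $\beta'>\beta$.*

The proof is in Appendix B. When $\kappa\ge1$ there are no critical distributions, and this is exactly the range covered by [8].

### 5.3 Results for long queries

The product $\kappa$ is essentially a squared correlation. If $x=(1-q)/\beta$ and $1-y=(1-r)/\alpha$, then
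$$\rho^2:=\frac{y(1-x)}{x(1-y)}=\frac{(\alpha-1+r)(\beta-1+q)}{(1-r)(1-q)}.\tag{2}$$
For bits $Y\le X$ with means $y$ and $x$, the correlation is exactly $\rho$. This leads to two nearly complementary tests.

**Lemma 2.** *Let $\kappa<1$.*

*(a) Put $\bar q=\min\{1-\kappa,1/\alpha\}$ and $\bar r=\min\{1-\kappa,1/\beta\}/(1-\kappa/2)$. Then (1) holds for every critical distribution if*
$$t(\bar q)+\rho\,t(\bar r)\ge\sqrt{2(1-\rho^2)\ln(d/\kappa)}\quad\text{for all }\rho\in[\sqrt\kappa,1].\tag{3}$$

*(b) Assume SSEH. Choose $q,r\in(0,1)$ with $\rho^2<1$ in (2) and $\ln(4/r)<d$. Put $\theta=1-(1-\rho^2)\max\{x,1-y\}$. Then $(\alpha,\beta)$ is $d$-hard if*
$$t(q)+\sqrt\theta\,t(r/2)\le\sqrt{1-\theta}\;t\big(\ln(4/r)/d\big).\tag{4}$$

*Proof.* (a) Given a critical distribution, let $q_j=1-\beta x_j$ and $r=1-\alpha(1-y)$. Let $\rho_j$ be the correlation of $Y$ and $X_j$. By (2),
$$1\ge\rho_j^2\ge\frac{\kappa}{(1-r)(1-q_j)}.$$
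Hence $\rho_j\ge\sqrt\kappa$ and $q_j,r\le1-\kappa$. Also $q_j\le1-y<1/\alpha$ and $r\le y<1/\beta$. Thus $q_j\le\bar q$ and $r\le\bar r(1-\kappa/2)$.

Write $Z_j=\rho_jZ+\sqrt{1-\rho_j^2}\,W_j$, with $W_j$ standard and independent of $Z$. Condition on $Z\le-t(\bar r)$, which has probability $\bar r$. By (3), the conditional probability of $Z_j>t(q_j)$ is at most $\Phi(-\sqrt{2\ln(d/\kappa)})\le\kappa/(2d)$. By a union bound, the left side of (1) is at least $\bar r(1-\kappa/2)\ge r$.

(b) Take $s=x$. Since $1-\rho^2=\frac{s-y}{s(1-y)}$, we have $y<s$ and $\theta=\min\{\frac ys,\frac{1-s}{1-y}\}$. If $Z>-t(r/2)$ and some $W_j>t(\ln(4/r)/d)$, then (4) gives $G_j>t(q)$. Therefore
$$\Lambda_{d,\theta}(1-q)\le r/2+(1-\ln(4/r)/d)^d\le3r/4<r,$$
and Theorem 1 applies. ∎

The two tests locate the whole boundary for large $d$.

**Theorem 3.** *For every $c\in(0,1)$ there is $d_0$ such that the following hold for all $d\ge d_0$ and all $\alpha,\beta>1$, with $F=\ln(d/\alpha)/\ln(d\beta)$.*

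*(a) If $(\alpha-1)(\beta-1)\ge F+c$, then $(\alpha,\beta)$ is $d$-achievable.*

*(b) Under SSEH, if $(\alpha-1)(\beta-1)\le F-c$, then $(\alpha,\beta)$ is $d$-hard.*

The proof is in Appendix C. For bounded $\alpha$ and $\beta$ we have $F\to1$, so the improvement over [8] lies within the error term. The next theorem, proved in Appendix D, measures it.

**Theorem 4.** *Fix $c\in(0,1)$.*

*(a) For $d\ge d_0(c)$, every pair with $\kappa\ge1-(4-c)\frac{\ln\ln d}{\ln d}$ is $d$-achievable.*

*(b) Assume SSEH, fix $\alpha>1$, and let $\mu=\min\{\alpha,\frac\alpha{\alpha-1}\}\le2$. For $d\ge d_0(\alpha,c)$, every pair $(\alpha,\beta)$ with $\kappa\le1-(4\mu+c)\frac{\ln\ln d}{\ln d}$ is $d$-hard.*

Since $\mu$ can be arbitrarily close to $1$, the constant $4$ in (a) is optimal under SSEH.

### 5.4 Results for short queries

Now fix $d\ge2$, and let one of the two factors be $1+\epsilon$. Write $H=\ln(1/\epsilon)$.

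With almost no extra memory, a union bound gives loss factor $d$. One can gain a little because two types of the same query are sometimes dropped together.

**Theorem 5.** *Fix $d\ge2$ and $c\in(0,1)$. For all sufficiently small $\epsilon$:*

*(a) the pair $\big(d(1-(2-c)\frac{\ln H}H),\,1+\epsilon\big)$ is $d$-achievable;*

*(b) under SSEH, the pair $\big(d(1-(2+c)\frac{\ln H}H),\,1+\epsilon\big)$ is $d$-hard.*

With almost no extra loss, the memory factor $1+1/\epsilon$ of [8] improves by a power of $\epsilon$.

**Theorem 6.** *Fix $d\ge2$ and $c\in(0,1)$, and let*
$$\beta_d(\epsilon)=\frac{\epsilon^{1/d-1}}{e\,(d-1)^{1/d}\,H}.$$
*For all sufficiently small $\epsilon$:*

*(a) the pair $(1+\epsilon,(1+c)\beta_d(\epsilon))$ is $d$-achievable;*

*(b) under SSEH, the pair $(1+\epsilon,(1-c)\beta_d(\epsilon))$ is $d$-hard.*

For two-event queries, the threshold is thus asymptotic to $1/(e\sqrt\epsilon\ln(1/\epsilon))$. The proofs are in Appendices E and F.

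### 5.5 Results for bounded participation

The other structural parameter in [8] is the largest number of queries that share an event type.

**Proposition 1.** *If $(\alpha,\beta)$ is $d$-achievable (respectively $d$-hard), then $(\beta,\alpha)$ is achievable (respectively hard) for instances in which each type occurs in at most $d$ queries, of any length.*

*Proof.* The kept types and lost queries of a plan form a vertex cover of the bipartite incidence graph. Conversely, every vertex cover contains one of this form. Exchanging the two sides exchanges memory with loss, and query length with participation. This transfers hardness directly.

For the algorithm, scale the utilities to integers and use a trial loss bound $L$ as the budget of the exchanged instance. Whenever $L\ge OPT$, repeated runs give loss at most $\beta L$ and memory at most $\alpha M$ with high probability. Binary search finds a successful $L\le OPT$. ∎

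## 6 Dual-bound load shedding

In the dual-bound problem, answering a query also consumes CPU, so a query may be declined even when its types are kept. Theorem 11 of [8] gives loss, memory and CPU factors $(\frac1\tau,\frac1{1-\tau},\frac1{1-\tau})$.

Our lower bounds hold for every CPU factor, since the CPU budget can be made large enough for all queries. In the other direction, the extra CPU in that guarantee is essentially unnecessary.

**Proposition 2.** *For fixed $\tau\in(0,1)$ and $\epsilon>0$, the factors $(\frac1\tau+\epsilon,\frac1{1-\tau},1)$ can be achieved in polynomial time.*

*Proof.* By binary search, it suffices to achieve loss $(1/\tau+\epsilon)L$ whenever $L\ge OPT$. Call a query heavy if $u_i>\epsilon L$. An optimal solution loses at most $1/\epsilon$ heavy queries, so we can guess its decisions on all heavy queries.

Solve the linear relaxation with these decisions fixed, where $x_j$ keeps a type and $y_i\le\min_{j\in Q_i}x_j$ answers a query. Keep the types with $x_j\ge1-\tau$. Reset each $y_i<1-\tau$ to zero, and leave the other $y_i$ unchanged. The memory is at most $M/(1-\tau)$, the fractional loss is at most $L/\tau$, and the CPU budget is respected.

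Choosing among the available non-heavy queries is now a fractional knapsack problem. It has an optimum with at most one fractional query, and declining that query costs at most $\epsilon L$. ∎

## 7 Conclusions and future work

Under SSEH, we have located the memory–loss trade-off of IMLS asymptotically: along the whole curve for long queries, and at both ends for each fixed length. Some gaps remain. For small $d$, we have not matched Theorems 1 and 2 in the middle of the curve. At a single fixed $\alpha$, the constant in Theorem 4 is only known to lie between $4$ and $4\mu\le8$. Finally, our algorithms solve large semidefinite programs, and practical versions would be of interest.

## A Proof of Lemma 1

It suffices to treat $\theta\ge y/s$. For the other case, apply the result to $(1-s,1-y)$ in place of $(y,s)$, exchange $X$ and $Y$, and complement both sets.

We use two published results. Write $\mathrm{Inf}_i(f)=\mathbb E\,\mathrm{Var}_{z_i}f$.

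- **[11, Theorem 1.14].** Let $(z_i,z_i')$, $i\le R$, be independent copies of a pair of bits. Suppose that all four outcomes have positive probability and that the correlation lies in $[0,\sqrt\theta]$, where $\theta<1$. For each $\zeta'>0$ there is $\xi>0$, independent of $R$, such that $[0,1]$-valued functions $f,g$ with all influences at most $\xi$ satisfy $\mathbb Ef(z)g(z')\le\Gamma_\theta(\mathbb Ef,\mathbb Eg)+\zeta'$.
- **[15].** For independent pairs $(U_i,U_i')$, the maximal correlation between the vectors $U$ and $U'$ equals the largest maximal correlation of a single pair.

**Construction.** Put $\lambda=-\ln(1-s)$. Since $\ln(1-y)/\ln(1-s)\le y/s$, there is a rational $\theta_0\in(0,\theta]$ with $|1-e^{-\theta_0\lambda}-y|\le\zeta/2$. Choose rationals $b,\nu\in(0,1/4)$ that are small in terms of $\zeta$ and $\lambda$. Define a pair of bits by
$$\Pr[z=1]=\theta_0b,\qquad\Pr[z'=1]=b,\qquad\Pr[z=1,z'=0]=\nu\theta_0b.$$
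All four outcomes have positive probability, and the correlation is
$$\frac{\sqrt{\theta_0}\,(1-\nu-b)}{\sqrt{(1-\theta_0b)(1-b)}}\in[0,\sqrt\theta].$$
Let $\xi$ be given by Mossel's theorem for $\zeta'=\zeta/2$. Choose $\eta$ last, take $\delta\le\eta$ from SSEH, and put $R=\lceil\lambda/(b\delta)\rceil$.

Given the graph, draw $A\in V^R$ uniformly and draw $R$ independent pairs $(z_i,z_i')$. Form $Y$ from $(A,z)$ by the following steps, with independent random choices.

1. Let $C_i$ be a random neighbor of $A_i$.
2. Let $B_i=C_i$ with probability $1-\nu$, and otherwise let $B_i$ be a uniform vertex.
3. Let $\tilde z_i=z_i$ with probability $1-\nu$, and otherwise resample it from the marginal of $z_i$.
4. Output the multiset $\{B_i:\tilde z_i=1\}$.

Form $X$ from $(A,z')$ in the same way with fresh randomness, and mark its variables by primes. The joint distribution can be computed in polynomial time, as $R$ is constant.

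**The YES case.** Let both $\mathcal A$ and $\mathcal B$ consist of the multisets that meet $S$. Their probabilities are $1-(1-\theta_0b\delta)^R$ and $1-(1-b\delta)^R$. For small $\eta$ these are within $\zeta$ of $y$ and $s$.

If $Y$ meets $S$ and $X$ does not, some coordinate $i$ contributes a vertex of $S$ to $Y$ but not to $X$. The chain $B_i,C_i,A_i,C_i',B_i'$ has a step leaving $S$ with probability at most $(2\nu+2\eta)\delta$. The independent chain $\tilde z_i,z_i,z_i',\tilde z_i'$ has a step from $1$ to $0$ with probability at most $3\nu b$. Hence
$$\Pr[Y\in\mathcal A,X\notin\mathcal B]\le Rb\delta(5\nu+2\eta)\le(\lambda+1)(5\nu+2\eta)\le\zeta.$$

**The NO case.** Put $f_A(z)=\mathbb E[f(Y)\mid A,z]$ and $g_A(z')=\mathbb E[g(X)\mid A,z']$. Then $\mathbb Ef(Y)g(X)=\mathbb E_A\mathbb E_{z,z'}f_A(z)g_A(z')$. We control the means and the influences of these functions.

*Means.* The multiset $Y$ is a function of the string whose $i$th symbol is $B_i$ if $\tilde z_i=1$, and a blank otherwise. That symbol is blank with probability at least $1-b$, independently of $A_i$. Its maximal correlation with $A_i$ is therefore at most $\sqrt b$. By [15], $\mathrm{Var}_A(\mathbb Ef_A)\le b/4$, and likewise for $g$. Since $\Gamma_\theta$ is 1-Lipschitz in each argument,
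$$\mathbb E_A\Gamma_\theta(\mathbb Ef_A,\mathbb Eg_A)\le\Gamma_\theta(\mathbb Ef,\mathbb Eg)+\sqrt b.\tag{5}$$

*Influences.* Below, implied constants do not depend on $\eta$ or $\delta$. Let $f^B(z)=\mathbb E[f(Y)\mid B,z]$. Step 3 multiplies the degree-$k$ Fourier part by $(1-\nu)^k$, so
$$\sum_i\mathrm{Inf}_i(f^B)\le\max_kk(1-\nu)^{2k}\le1/\nu.$$
Thus the list $I(B)=\{i:\mathrm{Inf}_i(f^B)\ge\xi/2\}$ has at most $2/(\nu\xi)$ members. Because $Y$ is a multiset, permuting $B$ permutes this list.

We have $f_A=\mathbb E[f^B\mid A]$, and influence is convex and at most $1$. So $\mathrm{Inf}_1(f_A)>\xi$ implies $\Pr[1\in I(B)\mid A]\ge\xi/2$.

Fix $A_2,\dots,A_R$, and let $h(v)=\Pr[1\in I(B)\mid C_1=v,A_2,\dots,A_R]$. Let $N$ be the set of coordinates other than $1$ that are resampled in step 2. If $v$ is uniform, then given $N$, the entries of $B$ in $N\cup\{1\}$ are uniform and independent of each other and of the rest. By symmetry,
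$$\mathbb E_vh(v)\le\frac2{\nu\xi}\,\mathbb E\frac1{|N|+1}\le\frac2{\nu^2\xi R}=O(\delta).$$

Let $U=\{v:h(v)\ge\xi/4\}$. Let $T$ be the set of vertices at which the average of $h$ over a random neighbor is at least $\xi/2$. Then $\mathrm{Inf}_1(f_A)>\xi$ implies $A_1\in T$. A step from any vertex of $T$ enters $U$ with probability at least $\xi/4$, so $e(T,U)\ge(\xi/4)|T|/|V|$.

By Markov's inequality, $T$ and $U$ have size $O(\delta|V|)$. We may assume $\delta|V|\ge2$, and split each into $O(1)$ parts of size at most $\delta|V|/2$. Any two parts fit in one set of size $\delta|V|$. The NO condition thus gives $e(T,U)=O(\eta\delta)$, and hence $|T|/|V|=O(\eta\delta)$.

The same argument applies to every coordinate and to $g$. Since $R\delta=O(1)$, all influences of $f_A$ and $g_A$ are at most $\xi$ except with probability $O(\eta)$. Mossel's theorem and (5) give
$$\mathbb Ef(Y)g(X)\le\Gamma_\theta(\mathbb Ef,\mathbb Eg)+\sqrt b+\zeta/2+O(\eta)\le\Gamma_\theta(\mathbb Ef,\mathbb Eg)+\zeta.\qquad∎$$

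## B Proof of Theorem 2

The case $M=0$ is trivial, so assume $M>0$. Scale the utilities to integers. Let $\xi>0$ be a small constant and $D=\lceil1/\xi\rceil$.

**Relaxation.** We seek a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2(D+d)$ in Boolean variables $X_j$. It must satisfy $\tilde{\mathbb E}1=1$ and be nonnegative on squares of polynomials of degree at most $D+d$. Write $Y_i=\prod_{j\in Q_i}X_j$. For every conjunction $\chi$ of at most $D$ literals, we also require
$$\tilde{\mathbb E}\Big[\chi\Big(M-\sum_ja_jX_j\Big)\Big]\ge0,\qquad\tilde{\mathbb E}\Big[\chi\Big(L-\sum_iu_i(1-Y_i)\Big)\Big]\ge0.$$
This semidefinite program has polynomial size and is feasible for $L\ge OPT$. Binary search gives a solution with $L\le OPT$.

Conditioning on $\chi$ replaces $\tilde{\mathbb E}[P]$ by $\tilde{\mathbb E}[\chi P]/\tilde{\mathbb E}[\chi]$. Afterwards, both budgets still hold in expectation, the covariance matrix is positive semidefinite, and any $d$ variables have a true joint distribution.

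**Conditioning.** Put $\sigma=1-1/\alpha$ and $x_j=\tilde{\mathbb E}X_j$. Let $J=\{j:\sigma<x_j<1/\beta\}$, recomputed after each conditioning. Note that $\sum_{j\in J}a_j\le M/\sigma$.

While some $k\in J$ has $\sum_{j\in J}a_j\mathrm{Cov}(X_j,X_k)^2>\xi M$, condition on the value of $X_k$ that minimizes $\Psi=\sum_{j\in\Sigma}a_j\mathrm{Var}X_j$. On average over the two values, $\mathrm{Var}X_j$ falls by $\mathrm{Cov}(X_j,X_k)^2/\mathrm{Var}X_k$. So $\Psi$ falls by more than $\xi M$. Since $0\le\Psi\le M$, there are fewer than $D$ rounds. At the end, Cauchy–Schwarz gives
$$\sum_{j,k\in J}a_ja_k|\mathrm{Cov}(X_j,X_k)|\le M^2\sqrt\xi\,\sigma^{-3/2}.\tag{6}$$

**Rounding.** Sample standard Gaussians $(Z_j)_{j\in J}$ with the correlations of the $X_j$. Keep $j$ if $x_j\ge1/\beta$, or if $j\in J$ and $\Phi(Z_j)\le\beta x_j$.

The expected memory is at most $\beta M$. Each variable in $J$ has variance at least $\sigma(1-1/\beta)$. By (6) and Gebelein's inequality, the memory has variance $O_{\alpha,\beta}(\sqrt\xi M^2)$.

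Consider a query with $y=\tilde{\mathbb E}Y_i$. If $y\le\sigma$, then $\alpha(1-y)\ge1$. Otherwise, its types outside $J$ are all kept, and its types in $J$, if any, form a critical distribution with $Y_i$. In both cases it is lost with probability at most $\alpha(1-y)$. So the expected loss is at most $\alpha L$.

By Markov's inequality, the loss is at most $\alpha'L$ with probability at least $1-\alpha/\alpha'$. For small $\xi$, Chebyshev's inequality shows that the memory exceeds $\beta'M$ with at most half that probability. Repetition completes the algorithm.

Each conditioning is on an event whose probability is bounded below by a constant. Numerical errors in solving the program and in sampling are therefore absorbed by the slack in $\alpha'$ and $\beta'$. ∎

## C Proof of Theorem 3

Implied constants depend only on $c$.

**(a)** It suffices to prove (1) under the hypothesis. The slack needed by Theorem 2 then comes from using $c/2$ and a slightly smaller pair.

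If $\alpha\ge d$, then (1) follows from a union bound, because $1-\beta x_j\le1-y$. If $\kappa\ge1$, it is vacuous. Otherwise $F>0$, and so $c\le\kappa<1$.

In Lemma 2(a) we have $\bar q\le1/\alpha$, $\bar r\le2/\beta$ and $\bar q,\bar r\le1-c/2$. The left side of (3) is therefore at least
$$\sqrt{2\ln\alpha}+\sqrt{2\kappa\ln\beta}-O(1)\ge\sqrt{2(\ln\alpha+\kappa\ln\beta)}-O(1).$$
The hypothesis $\kappa\ge F+c$ gives $\ln\alpha+\kappa\ln\beta\ge(1-\kappa+c)\ln d$. The right side of (3) is at most $\sqrt{2(1-\kappa)\ln d}+O(1)$. So (3) holds for large $d$.

**(b)** If $\kappa<c/2$, replace the pair by $(\max\{\alpha,v\},\max\{\beta,v\})$, choosing $v\in(1,2)$ so that $\kappa=c/2$. This changes $F$ by $O(1/\ln d)$, and hardness of the new pair implies hardness of the old one. After replacing $c$ by $c/3$, we may thus assume $c\le\kappa\le F-c$. In particular $\kappa\le1-c$, $\min\{\alpha,\beta\}<2$ and $\beta\le d^{1/c}$.

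Fix $\omega\in(0,1)$ with $(1+\omega)^2/(1-\omega)^2\le1+c/4$. In Lemma 2(b), take
$$q=\omega(\beta-1)/\beta,\qquad r=\omega(\alpha-1)/\alpha.$$
By (2), $\rho^2\le\kappa+c/4<1$. We claim that $\theta\le F-c/4$ for large $d$.

- If $\min\{\alpha,\beta\}\le1+\omega$, then $\max\{x,1-y\}\ge1-2\omega$. Hence $\theta\le\rho^2+2\omega\le\kappa+c/2$.
- Otherwise $\alpha,\beta\le1+1/\omega$, so $F=1-o(1)$. Since $x>y$, we have $\max\{x,1-y\}\ge1/2$. Hence $\theta\le(1+\rho^2)/2\le1-3c/8$.

The claim follows, and it implies $\ln\alpha+\theta\ln\beta\le(1-\theta-c/4)\ln d$.

Next, $1/q\le\alpha/(\omega\kappa)$ and $1/r\le\beta/(\omega\kappa)$. As one of $\alpha,\beta$ is below $2$, the left side of (4) is at most
$$\sqrt{2(\ln\alpha+\theta\ln\beta)}+O(1)\le\sqrt{2(1-\theta-c/4)\ln d}+O(1).$$
Since $\ln(4/r)=O(\ln d)$, the right side is $(1-o(1))\sqrt{2(1-\theta)\ln d}$. So (4) holds for large $d$. ∎

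## D Proof of Theorem 4

**(a)** Let $\gamma=(4-c/2)\ln\ln d/\ln d$. Every pair in the statement is strictly larger in both coordinates than some pair with $\kappa=1-\gamma$. For such a pair, $\bar q,\bar r\le2\gamma$. The left side of (3) is then at least
$$(1+\sqrt\kappa)\,t(2\gamma)=(1-o(1))\sqrt{8\ln\ln d}.$$
The right side is at most $(1+o(1))\sqrt{(8-c)\ln\ln d}$. Neither estimate depends on $\alpha$ or $\beta$. Apply Lemma 2(a) and Theorem 2.

**(b)** We may assume $1-\kappa=(4\mu+c)\ln\ln d/\ln d$, so that $\beta\to\alpha/(\alpha-1)$. Take $q=r=1/\ln d$. By (2), $1-\rho^2=(1-o(1))(1-\kappa)$. Also $\max\{x,1-y\}\to1/\mu$. Hence
$$1-\theta=(4+c/\mu+o(1))\ln\ln d/\ln d.$$
The left side of (4) is at most $(1+o(1))\sqrt{8\ln\ln d}$. The right side is $(1+o(1))\sqrt{(8+2c/\mu)\ln\ln d}$. Apply Lemma 2(b). ∎

## E Proof of Theorem 5

**(a)** Put $\phi=(2-c)\ln H/H$, $\alpha=d(1-\phi)$ and $\beta=1+\epsilon$. We prove (1). Using $c/2$ and $\epsilon/2$ then supplies the slack for Theorem 2.

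In a critical distribution, $\ell=1-y$ lies in $[\epsilon/2,2/3]$. Type $j$ is dropped with probability $q_j=1-\beta x_j\le1-x_j\le\ell$. If $\sum_jq_j\le\alpha\ell$, a union bound proves (1).

Otherwise $k\ge2$, and the two largest values satisfy $q_1+q_2>2(1-\phi)\ell$. Both are then at least $q_0=(1-2\phi)\ell$. Moreover,
$$\mathrm{Var}(X_1-X_2)\le\Pr[X_1\ne X_2]\le(x_1-y)+(x_2-y)\le2\phi\ell.$$
Both bits have variance at least $q_0(1-\ell)$, so their correlation $\rho$ satisfies
$$1-\rho\le\frac\phi{(1-2\phi)(1-\ell)}=o(1).$$

Let $u=t(q_0)\sqrt{(1-\rho)/(1+\rho)}$. Writing $Z_2=\rho Z_1+\sqrt{1-\rho^2}\,W$ shows that both $Z_1$ and $Z_2$ exceed $t(q_0)$ with probability at least $q_0\Phi(-u)$. Either $u\le0$, or
$$u^2\le(1+o(1))\,\phi\,\frac{\ln(2/\ell)}{1-\ell}\le(2-c+o(1))\ln H.$$
In both cases $\Phi(-u)\ge H^{-1+c/2-o(1)}\ge2d\phi$. So types 1 and 2 are both dropped with probability at least $d\phi\ell$. The probability that some type is dropped is thus at most $d\ell-d\phi\ell=\alpha\ell$.

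**(b)** Put $\phi=(2+c/2)\ln H/H$ and $\ell=\epsilon H$. In Theorem 1, take $\theta=1-\phi$, $y=1-\ell$ and $s=1-\theta\ell$. Then $q=1-\beta s$ lies in $[(\theta-1/H)\ell,\ell]$, and $t=t(q)$ satisfies $t^2=(2-o(1))H$. Considering $G_1+G_2$ gives
$$\Pr[G_1>t,G_2>t]\le\Phi\big(-t\sqrt{2/(1+\theta)}\big)\le qe^{-t^2\phi/4}=o(q/H).$$
By Bonferroni's inequality,
$$1-\Lambda_{d,\theta}(\beta s)\ge dq-o(q/H)\ge d\ell\,(1-\phi-O(1/H)).$$
This exceeds $\alpha\ell$ for the stated $\alpha$, so Theorem 1 applies. ∎

## F Proof of Theorem 6

**(a)** We prove (1) for $\alpha=1+\epsilon$ and $\beta=(1+c)\beta_d(\epsilon)$. The slack for Theorem 2 comes from using $c/2$ and $(1-c')\epsilon$, with $c'>0$ small in terms of $c$.

A critical distribution has $\epsilon/2\le y\le x_j<1/\beta$. Put $m_j=\beta x_j$ and $P=\prod_jm_j$. Let $\pi$ be the left side of (1). We must show that $\pi\ge r$, where $r=(1+\epsilon)y-\epsilon\le y$.

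*A lower bound on $\pi$.* Since $\mathbb EX_jX_l\ge y$, the correlation of $X_j$ and $X_l$ is at least
$$\Delta_{jl}=w_{jl}-\frac1{\beta-1},\qquad\text{where }w_{jl}=\min\Big\{\frac y{\sqrt{x_jx_l}},\,H^{-2/3}\Big\}.$$
Give $\Delta$ a zero diagonal. Then $\|\Delta\|=O(H^{-2/3})$, so $I+\Delta$ is a correlation matrix. By Slepian's inequality, we may use it to bound $\pi$ from below.

We have $\det(I+\Delta)\le1$ and $I-(I+\Delta)^{-1}\succeq\Delta-2\|\Delta\|^2I$. So the logarithm of the density of $N(0,I+\Delta)$ relative to $N(0,I)$ is at least $\frac12z^T\Delta z-\|\Delta\|^2|z|^2$.

Under $N(0,I)$, the orthant in (1) has probability $P$. Conditioned on that orthant, the coordinates are independent. They have second moments $O(H)$, because $m_j\ge\epsilon$, and means $-\mu_j$ with $\mu_j\ge\max\{t(m_j),0\}$. Jensen's inequality now gives
$$\pi\ge(1-o(1))\,P\exp\Big(\sum_{j<l}w_{jl}\mu_j\mu_l\Big),\tag{7}$$
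since the omitted terms in the exponent are $O(H^{-1/3}+H/\beta)$.

*Reduction to the main case.* If $P\ge2y$, then (7) gives $\pi\ge y\ge r$. Suppose that $P<2y$. If $k<d$, pad the list of $m_j$ with ones. Every entry is at least $\beta y$, so
$$\max_jm_j\le\frac{2y}{(\beta y)^{d-1}}=O(\epsilon^{1/d}H^{d-1}).$$
It follows that $k=d$ and that every $\mu_j^2\ge(2-o(1))H/d$.

Also $P\ge(\beta y)^d=\Omega(yH^{-d})$. If some $w_{jl}=H^{-2/3}$, the exponential in (7) is $e^{\Omega(H^{1/3})}$, and again $\pi\ge y$.

*The main case.* Now all $w_{jl}=y/\sqrt{x_jx_l}$. Let $x$ be the geometric mean of the $x_j$. By the AM–GM inequality, $\sum_{j<l}w_{jl}\ge\binom d2y/x$. Using (7) and then $e^z\ge ez$,
$$\pi\ge(1-o(1))\Big[\beta x\exp\Big((1-o(1))\frac{(d-1)Hy}{dx}\Big)\Big]^d\ge(1-o(1))\Big[\frac{e\beta(d-1)Hy}d\Big]^d.$$
Put $v=(1+\epsilon)(d-1)y/(d\epsilon)$ and substitute the value of $\beta$. The factor $(1+c)^d$ absorbs the factors that tend to $1$. By Bernoulli's inequality,
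$$\pi\ge\frac\epsilon{d-1}v^d\ge\frac\epsilon{d-1}\big(dv-(d-1)\big)=(1+\epsilon)y-\epsilon=r.$$

**(b)** In Theorem 1, take $y=d\epsilon/(d-1)$, $s=\epsilon H$ and $\theta=y/s$. Then $1-\alpha(1-y)\ge\epsilon/(d-1)$, and
$$m:=\beta s=\frac{1-c}e\Big(\frac\epsilon{d-1}\Big)^{1/d}.$$
Put $t=t(m)$. Then $t^2=(2+o(1))H/d$, so $t^2\theta\to2/(d-1)$.

The function $\ln\Phi$ is concave, and its slope at $-t$ is $h=(1+o(1))t$. Thus $\Phi(-t+z)\le me^{hz}$ for all real $z$. Consequently,
$$\Lambda_{d,\theta}(m)=\mathbb E\Big[\Phi\Big(\frac{-t-\sqrt\theta Z}{\sqrt{1-\theta}}\Big)^d\Big]\le m^d\exp\Big(-\frac{dht\theta}2+\frac{d^2h^2\theta}{2(1-\theta)}\Big)=m^de^{d+o(1)}.$$
The last expression equals $(1+o(1))(1-c)^d\epsilon/(d-1)$. For small $\epsilon$ this is less than $1-\alpha(1-y)$, so Theorem 1 applies. ∎
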